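# Tuning $L_1$-Norm Quantile Regression Without a Validation Set

Claude

*Autonomous unpublished manuscript*

Li and Zhu (2008) tuned $L_1$-norm quantile regression by counting the interpolated observations, and turned to a validation set when $p>n$. We give two sets of conditions under which the training data suffice.

First, let the errors be iid from a known normal or logistic law. For any tolerance there is a fixed modification of the check loss whose training error estimates the excess check loss at the design points, up to a term common to all fits. Among $M$ prespecified convex-penalized fits it selects one that matches the best, with a leading factor arbitrarily close to one and a remainder of order $\ln M$. The constants do not depend on $n$, $p$, the design or the regression function. The same holds for every known positive real-analytic error density if the fitting errors are uniformly bounded.

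Second, let the error density be unknown, Lipschitz and positive at the target quantile, and let the predictors be sub-Gaussian with arbitrary covariance. In the linear model, a corrected count of interpolated observations is asymptotically as good as an infinite validation set on a finite grid. This requires the best excess loss to lie between $1/n$ and $1$ with logarithmic margins, but needs no sparsity or eigenvalue condition.

**Key Words:** Censoring; Effective dimension; LASSO; Optimism; Oracle inequality.

## 1. INTRODUCTION

Given data $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, the $L_1$-norm quantile regression ($L_1$-norm QR) solves

$$\min_{\beta_0,\boldsymbol\beta}\ \sum_{i=1}^n\rho_\tau(y_i-\beta_0-\boldsymbol\beta^{\mathsf T}\boldsymbol x_i)+\lambda\|\boldsymbol\beta\|_1,\tag{1.1}$$

where $\rho_\tau(r)=r(\tau-1\{r<0\})$ is the check loss and $0<\tau<1$. Li and Zhu (2008) computed its solution path. They also showed that the divergence of the fit is the size of the *elbow* $\mathcal E$, the set of interpolated observations.

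Their purpose was to choose $\lambda$ from the training data as well as a *gold standard* does with a large validation set. They inserted $|\mathcal E|$ into the SIC and GACV criteria. This worked in simulations with $p=8$, but they reported that both criteria break down when $p>n$.

Two obstacles separate a divergence formula from a guarantee for tuning. The identity of Stein (1981) relates the divergence to squared error under normal noise, so it does not give the optimism of the check loss. In addition, the usual concentration arguments need a Lipschitz bound on the fit as a function of the responses. The Jacobian of (1.1) is an oblique projection, whose norm can be arbitrarily large.

Tuning with leading factor one is classical for linear smoothers (Li 1987; Kneip 1994). Bellec and Zhang (2021) treat Lipschitz estimators under squared error, with a general remainder that grows with $n$. Bellec (2023) estimates prediction error for losses with a Lipschitz derivative, and Tan and Bellec (2026) do so along the iterates of primal–dual algorithms for nonsmooth losses. Adding artificial noise creates an independent validation copy, but the fit being assessed is then computed from noisier data (Oliveira, Lei, and Tibshirani 2021).

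For the check loss, Burman and Nolan (1995) and Giessing and He (2019) give asymptotic optimism corrections for unpenalized models. Mukherjee, Brown, and Rusmevichientong (2015) construct approximate risk estimates for shrinkage of normal means. In high dimensions, Belloni and Chernozhukov (2011) choose $\lambda$ to obtain near-optimal rates under sparsity and restricted eigenvalue conditions, and Lee, Noh, and Park (2014) prove selection consistency for a modified SIC. We know of no earlier guarantee that tunes (1.1) with leading factor one in excess risk when $p>n$ and that risk tends to zero.

This article makes three contributions.

- We find the exact optimism of the check loss for any design and independent integrable errors with positive densities. For iid logistic errors of scale $\sigma$ it equals $\sigma\mathrm E|\mathcal E|$ (Theorem 1).
- For known normal or logistic errors, we construct a loss that has almost no optimism, simultaneously for all convex-penalized quantile fits. Its training error gives an oracle inequality at the design points that is free of $n$, $p$ and the design (Theorem 2). This is the main result. It needs no refitting, data splitting or added noise.
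- For an unknown error density and sub-Gaussian predictors, we give an explicit criterion that attains the out-of-sample gold standard on a finite grid, in the range of risks stated in Corollary 1.

A simple example shows why unbiasedness is not enough. Let the $y_i$ be standard logistic, let $\tau=1/2$, and minimize the check loss subject to $|f_i|\le n^{-1/2}$ for all $i$. The total excess risk tends to $1/8$, while the optimism is about $\sqrt n/2$. Adding $|\mathcal E|$ removes this bias exactly. However, $|\mathcal E|$ is binomial with standard deviation of order $n^{1/4}$, which overwhelms the quantity being estimated. The error of the criterion in Theorem 2 stays bounded in probability.

Section 2 describes the conditional law of the data given the fit. Sections 3 and 4 treat known and unknown error laws. Section 5 summarizes, and the Appendix contains the proofs.

## 2. EFFECTIVE DIMENSION

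### 2.1 PROBLEM SETUP

The design is fixed until Section 4. Write $y_i=q_i+\varepsilon_i$, where the $q_i$ are arbitrary. The errors are independent, with densities $g_i$ and distribution functions $F_i$ satisfying $F_i(0)=\tau$.

A *fit* is a Borel map $\boldsymbol y\mapsto\hat{\boldsymbol f}\in\mathbb R^n$. Its errors and residuals are $u_i=\hat f_i-q_i$ and $r_i=\varepsilon_i-u_i$. The sets $\mathcal L,\mathcal E,\mathcal R$ contain the indices with negative, zero and positive residuals. The excess risk for new responses at the same design points is

$$\mathrm{Risk}=\sum_i\Delta_i(u_i),\qquad \Delta_i(u)=\mathrm E\{\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)\}=\int_0^u\{F_i(t)-\tau\}\,dt .$$

Call a fit *sign invariant* if $\hat{\boldsymbol f}(\boldsymbol y')=\hat{\boldsymbol f}(\boldsymbol y)$ whenever $\boldsymbol y'-\hat{\boldsymbol f}(\boldsymbol y)$ and $\boldsymbol y-\hat{\boldsymbol f}(\boldsymbol y)$ have the same sign vector in $\{-,0,+\}^n$. Koenker and Bassett (1978) observed this property for unpenalized regression quantiles.

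The property also holds with any closed convex penalty or constraint for which the solution sets are nonempty and compact. Throughout, we break ties by taking the lexicographically smallest minimizer $\hat{\boldsymbol b}$. To verify invariance, note that the objectives for $\boldsymbol y$ and $\boldsymbol y'$ differ by a constant near $\hat{\boldsymbol b}$. By convexity, $\hat{\boldsymbol b}$ minimizes both. If $\boldsymbol y'$ had a lexicographically smaller minimizer, the segment joining it to $\hat{\boldsymbol b}$ would contain one for $\boldsymbol y$.

Thus (1.1), its constrained form and the $L_2$-norm QR are all sign invariant.

**Lemma 1.** *For a sign invariant fit, let $\mathcal G$ be the $\sigma$-field generated by $(\hat{\boldsymbol f},\mathcal L,\mathcal E,\mathcal R)$. Given $\mathcal G$, the errors are independent. On $\mathcal E$ we have $\varepsilon_i=u_i$. On $\mathcal L$ and $\mathcal R$, the law of $\varepsilon_i$ is its original law conditioned on $(-\infty,u_i)$ and $(u_i,\infty)$, respectively.*

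The fit therefore acts as a censoring of the data, which is ignorable in the sense of Heitjan and Rubin (1991). The same product structure appears in the classical finite-sample density of regression quantiles (Koenker 2005, chap. 3). We use the information that remains in the residuals, much as Fithian, Sun, and Taylor (2014) use the information that remains after model selection.

### 2.2 OPTIMISM

A *modified check loss* is a function $\ell$ such that $\ell-\rho_\tau$ is smooth with compactly supported derivative. Define

$$\Delta_i^\ell(u)=\mathrm E\{\ell(\varepsilon_i-u)-\ell(\varepsilon_i)\},\qquad w_i^\ell(t)=\frac{\operatorname{cov}\{\ell'(\varepsilon_i-t),\,1\{\varepsilon_i>t\}\}}{g_i(t)} .$$

For $\ell=\rho_\tau$ the second function is $w_i=F_i(1-F_i)/g_i$.

Fix $\kappa\in(0,\infty]$, and let $\bar u$ denote $u$ clipped to $[-\kappa,\kappa]$. Set

$$\begin{aligned}
D_i(e,u)&=\ell(e-u)-\ell(e)-\Delta_i^\ell(u),\\
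Z_i&=D_i(\varepsilon_i,\bar u_i)+w_i^\ell(u_i)\,1\{i\in\mathcal E,\ |u_i|<\kappa\},\\
h_i(e)&=D_i(e,\bar e)+w_i^\ell(e)\,1\{|e|<\kappa\}.
\end{aligned}$$

The variable $Z_i$ depends on the whole sample through the fit, whereas $h_i(\varepsilon_i)$ depends on one observation.

**Lemma 2.** *Let the fit be sign invariant and let $g_i>0$ on $(-\kappa,\kappa)$. If $\kappa=\infty$, assume also that $\mathrm E|\varepsilon_i|<\infty$. Then $\mathrm Eh_i(\varepsilon_i)=0$ and*

$$\mathrm E(Z_i\mid\mathcal G)=\mathrm E\{h_i(\varepsilon_i)\mid\mathcal G\}.$$

Taking $\kappa=\infty$ and summing the identities $\mathrm EZ_i=0$ gives the first theorem.

**Theorem 1.** *Let the errors be independent and integrable with positive densities, and let $\boldsymbol y'$ be an independent copy of $\boldsymbol y$. For every sign invariant fit and every modified check loss,*

$$\mathrm E\sum_i\{\ell(y_i'-\hat f_i)-\ell(y_i-\hat f_i)\}=\mathrm E\sum_{i\in\mathcal E}w_i^\ell(\varepsilon_i).$$

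The equation $F(1-F)=\sigma F'$ characterizes the logistic law of scale $\sigma$. For such errors, $\sum_i\rho_\tau(r_i)+\sigma|\mathcal E|$ is exactly unbiased for the check loss on new responses.

The next lemma controls fluctuations. Put

$$Q=\sum_iQ_i,\qquad Q_i=\min(u_i^2,1)+w_i^\ell(u_i)^2\,1\{i\in\mathcal E,\ |u_i|<\kappa\}.$$

**Lemma 3.** *In the setting of Lemma 2, suppose that $|w_i^\ell|\le S$ on $(-\kappa,\kappa)$. If $\kappa=\infty$, suppose also that the errors have a common normal or logistic law. Then*

$$\mathrm E\exp\Big(\eta\sum_iZ_i-C\eta^2Q\Big)\le1\qquad(|\eta|\le c).$$

*The positive constants $c,C$ depend only on $\ell,\kappa,S$ and, when $\kappa=\infty$, on the common law.*

By Markov's inequality, for each fixed $0<\eta\le c$ and $t>0$,

$$\mathrm P\Big(\Big|\sum_iZ_i\Big|>C\eta Q+t/\eta\Big)\le2e^{-t}.\tag{2.1}$$

## 3. TUNING WITH A KNOWN ERROR LAW

Let the errors now be iid, and drop the subscript $i$ from $g,F,\Delta,w$. Theorem 1 suggests looking for a loss with $\Delta^\ell=\Delta$ and $w^\ell=0$. Such a loss would have the same excess risk as the check loss and no optimism. Both requirements can be met to any relative accuracy.

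**Lemma 4.** *Let $g$ be normal or logistic and $I=\mathbb R$. Alternatively, let $g$ be positive and real analytic on $\mathbb R$, and let $I=[-\kappa,\kappa]$ with $1\le\kappa<\infty$. For every $a'>0$ there is a modified check loss $\ell$ such that*

$$|(\Delta^\ell-\Delta)'(t)|+|w^\ell(t)|\le a'\min(t^2,1)\qquad(t\in I).$$

**Theorem 2.** *Let $0<a<1$, and let the errors be iid with density $g$. Consider any $M$ prespecified sign invariant fits. Assume one of the following:*

*(a) $g$ is normal or logistic;*

*(b) $g$ is positive and real analytic on $\mathbb R$, and every fit satisfies $\max_i|u_i|\le B$ almost surely.*

*There are a modified check loss $\ell$ and a constant $C$, depending only on $\tau,g,a$ and, in case (b), on $B$, with the following property. For every $0<\delta<1$, with probability at least $1-\delta$, all $M$ fits satisfy*

$$\Big|\sum_i\ell(r_i)-\sum_i\ell(\varepsilon_i)-\mathrm{Risk}\Big|\le a\,\mathrm{Risk}+C\ln\frac{2M}\delta.\tag{3.1}$$

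*On this event, a fit $\hat m$ with the smallest training error $\sum_i\ell(r_i)$ satisfies*

$$\mathrm{Risk}_{\hat m}\le\frac{1+a}{1-a}\,\min_{m\le M}\mathrm{Risk}_m+\frac{2C}{1-a}\ln\frac{2M}\delta.\tag{3.2}$$

The risk is a sum over observations, so the remainder per observation is of order $\ln(2M/\delta)/n$. This is the usual price of choosing among $M$ vectors that do not depend on the data (Tsybakov 2003). Here all the candidates are trained on the responses used to compare them.

In case (a), the design may have any dimension and any correlations, the linear model may be wrong, and candidates may interpolate every observation. They may also mix $L_1$ and $L_2$ penalties. Since the solution of (1.1) is piecewise constant in $\lambda$, a grid includes every solution in its range whose interval is longer than the mesh. A grid of polynomial size costs only $O(\ln n)$.

For logistic errors, the proof produces, up to an additive constant, the check loss plus a narrow bump at zero of height about $\sigma$, with a small correction. The criterion thus counts the observations that are nearly interpolated. For normal errors the proof establishes existence but gives no closed form.

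## 4. TUNING WITH AN UNKNOWN ERROR LAW

Let $(\boldsymbol x_i,y_i)$ be iid with $y=q(\boldsymbol x)+\varepsilon$, where $q$ is the conditional $\tau$-quantile. For a constant $K\ge1$, assume the following.

**(C1)** The conditional density $g(\cdot\mid\boldsymbol x)$ of $\varepsilon$ is $K$-Lipschitz, and $g(0\mid\boldsymbol x)=g_0\ge1/K$ does not depend on $\boldsymbol x$.

**(C2)** The variables $1,x_1,\dots,x_p,q(\boldsymbol x)$ are square integrable. Each linear combination $v$ of them with $\mathrm Ev^2=1$ satisfies $\mathrm E\exp(v^2/K^2)\le2$.

Condition (C2) holds with an absolute constant for Gaussian predictors and linear $q$, whatever the covariance and coefficients. Condition (C1) allows Cauchy errors and all three error laws simulated by Li and Zhu.

For the solution $\hat f_\lambda$ of (1.1), let

$$\mathrm{PE}(\lambda)=\mathrm E_{\boldsymbol x,y}\{\rho_\tau(y-\hat f_\lambda(\boldsymbol x))-\rho_\tau(\varepsilon)\}$$

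be the excess prediction error on a new observation. The gold standard with an infinite validation set minimizes PE.

Fix a grid $\Lambda\subset(0,\infty)$ of size $M$, and put $L=\ln(npM)$. Define the *elbow criterion*

$$\mathrm{EC}(\lambda)=\sum_i\rho_\tau(r_i)+\frac{\tau(1-\tau)}{\hat g}\,|\mathcal E|,\qquad \hat g=\frac{\#\{i:|r_i|\le b\}}{2nb},\quad b=\Big(\frac{|\mathcal E|L}n\Big)^{1/4}.$$

All its ingredients come from the single fit at $\lambda$.

The multiplier $\tau(1-\tau)/g_0$ is the classical one for unpenalized models of fixed dimension (Burman and Nolan 1995). To first order, GACV charges the average training loss for each elbow point instead. At the median, $\mathrm E\rho_\tau(\varepsilon)$ equals the classical multiplier for double exponential errors, but is only $2/\pi$ times it for normal errors.

**Theorem 3.** *Assume (C1) and (C2), and fix $0<a\le1$. Call $\lambda\in\Lambda$ eligible if its fit has $|\mathcal E|\le a^4n/L^5$. There are positive constants $c,C,n_0$, depending only on $K$ and $\tau$, such that for $n\ge n_0$ the following hold with probability at least $1-1/n$.*

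*(i) Every eligible $\lambda$ satisfies*

$$\Big|\mathrm{EC}(\lambda)-\sum_i\rho_\tau(\varepsilon_i)-n\mathrm{PE}(\lambda)\Big|\le C\{a\,n\mathrm{PE}(\lambda)+L^2/a\}.$$

*(ii) Every $\lambda\in\Lambda$ with $\mathrm{PE}(\lambda)+1/n\le ca^4/L^6$ is eligible.*

**Corollary 1.** *Assume (C1) and (C2) with $K,\tau$ fixed, allowing $p$, $\Lambda$ and the distribution to vary with $n$. Let $\hat\lambda$ minimize EC over the $\lambda\in\Lambda$ with $|\mathcal E|\le n/L^6$, and choose it arbitrarily if there are none. Put $\mathrm{PE}^*=\min_{\lambda\in\Lambda}\mathrm{PE}(\lambda)$. If*

$$L^7\,\mathrm{PE}^*\to0\qquad\text{and}\qquad n\,\mathrm{PE}^*/L^3\to\infty$$

*in probability, then $\mathrm{PE}(\hat\lambda)/\mathrm{PE}^*\to1$ in probability.*

To obtain the corollary, take $a=L^{-1/4}$. Part (ii) makes the gold standard eligible with probability tending to one, and part (i) then compares it with $\hat\lambda$. For example, the corollary applies when $p$ and $M$ are polynomial in $n$ and $\mathrm{PE}^*$ lies between $n^{-1+\alpha}$ and $n^{-\alpha}$ for some $\alpha>0$.

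## 5. SUMMARY

A quantile fit uses its elbow observations exactly and the others only through their signs. Its optimism is therefore a weighted elbow count, with weights that depend on the loss used to assess the fit. For known normal or logistic errors, that loss can be chosen to make the weights negligible while nearly preserving the excess risk. The training error then serves as a validation error in every dimension and for every design.

The results have several limits. They concern finite families of fits, and we do not prove uniformity over a continuum of $\lambda$. Theorem 2 measures risk at the design points, has nonexplicit constants, and does not cover double exponential errors. Theorem 3 covers those errors and out-of-sample risk, but it excludes elbows of size proportional to $n$ and a density at the quantile that varies with $\boldsymbol x$. Its logarithmic factors are not optimized, and we have not studied either criterion numerically.

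## A. APPENDIX: PROOFS

The positive constants $c,C$ may change from line to line.

### A.1 PROOF OF LEMMA 1

Call a nonempty level set of $\boldsymbol y\mapsto(\hat{\boldsymbol f},\mathcal L,\mathcal E,\mathcal R)$ a cell. By sign invariance, each cell has the form

$$\prod_{i\in\mathcal L}(-\infty,\hat f_i)\times\prod_{i\in\mathcal E}\{\hat f_i\}\times\prod_{i\in\mathcal R}(\hat f_i,\infty).$$

Fix the pattern $(\mathcal L,\mathcal E,\mathcal R)$ and the vector $\boldsymbol y_{\mathcal E}$. Any two cells with these data intersect, as we see by taking $\boldsymbol y_{\mathcal L}$ very negative and $\boldsymbol y_{\mathcal R}$ very positive. Hence they coincide.

Given $\boldsymbol y_{\mathcal E}$, the event that this pattern occurs is therefore either empty or a single product of half-lines, on which the fit is constant. Independent variables conditioned on a product set remain independent, with truncated laws. Apply Fubini's theorem to each of the finitely many patterns. □

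### A.2 PROOF OF LEMMA 2

Suppress $i$, and put $\xi(e,t)=\mathrm E\ell'(\varepsilon-t)-\ell'(e-t)$. Then

$$D(e,u)=\int_0^u\xi(e,t)\,dt,\qquad \mathrm E\xi(\varepsilon,t)=0,\qquad \mathrm E[\xi(\varepsilon,t)1\{\varepsilon<t\}]=g(t)w^\ell(t).$$

The function $\xi$ is bounded. Since $\ell'$ has bounded variation, we also have

$$\int|\xi(e,t)|\,dt\le C\,\mathrm E|e-\varepsilon|.\tag{A.1}$$

These bounds justify Fubini's theorem for finite and infinite $\kappa$, respectively. For a fixed real $u$,

$$\begin{aligned}
\mathrm E\big[\{D(\varepsilon,\bar u)-D(\varepsilon,\bar\varepsilon)\}1\{\varepsilon<u\}\big]
&=\mathrm E\int_{-\kappa}^{\kappa}\xi(\varepsilon,t)\,1\{\varepsilon<t<u\}\,dt\\
&=\int_{-\infty}^uw^\ell(t)\,1\{|t|<\kappa\}\,g(t)\,dt .
\end{aligned}$$

Rearranging gives

$$\mathrm E[D(\varepsilon,\bar u)1\{\varepsilon<u\}]=\mathrm E[h(\varepsilon)1\{\varepsilon<u\}].\tag{A.2}$$

Since $\mathrm ED(\varepsilon,\bar u)=0$, letting $u\to\infty$ gives $\mathrm Eh(\varepsilon)=0$. Hence (A.2) also holds with $\{\varepsilon>u\}$ in place of $\{\varepsilon<u\}$. Lemma 1 now gives the conclusion on $\mathcal L\cup\mathcal R$. On $\mathcal E$, we have $Z_i=h_i(\varepsilon_i)$ by definition. □

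### A.3 PROOF OF LEMMA 3

Let $m_i=\mathrm E(Z_i\mid\mathcal G)$. If $\kappa<\infty$ or $|u_i|\le1$, then

$$|Z_i|\le CQ_i^{1/2},\qquad|m_i|\le CQ_i^{1/2}.\tag{A.3}$$

*Step 1.* We construct positive functions $\phi_i$ with $\mathrm E\phi_i(\varepsilon_i)=1$ and

$$\ln\mathrm E\{\phi_i(\varepsilon_i)\mid\mathcal G\}\ge\eta m_i-C\eta^2Q_i.\tag{A.4}$$

If $\kappa<\infty$, then $h_i$ is bounded, and we take $\phi_i=1+\eta h_i$. By Lemma 2 its conditional mean is $1+\eta m_i$. Now use (A.3) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

If $\kappa=\infty$, then (A.1) gives $|h(e)|\le C(1+|e|)$. Take $\phi=1+\eta h$ on $[-1,1]$. On the two tails take $\phi=c_\pm\exp(\eta h)$, where

$$c_\pm=\frac{\mathrm E\{1+\eta h(\varepsilon)\mid\pm\varepsilon>1\}}{\mathrm E\{\exp(\eta h(\varepsilon))\mid\pm\varepsilon>1\}}=1+O(\eta^2).$$

Then $\phi$ has mean one, and $\ln\phi\ge\eta h-C\eta^2$ everywhere.

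When $|u_i|\le1$, the conditioning set of Lemma 1 either contains a given tail or is disjoint from it. The conditional mean of $\phi$ is then again $1+\eta m_i$, and the previous argument applies. When $|u_i|>1$, we have $Q_i\ge1$, and (A.4) follows from Jensen's inequality and Lemma 2.

*Step 2.* We claim that

$$\mathrm E[\exp\{\eta(Z_i-m_i)\}\mid\mathcal G]\le\exp(C\eta^2Q_i).\tag{A.5}$$

This is trivial on $\mathcal E$. When (A.3) applies, it is Hoeffding's lemma.

In the remaining case, $Q_i\ge1$ and $Z_i$ is a $2\|\ell'\|_\infty$-Lipschitz function of an error conditioned on a half-line. This conditional law has uniformly exponential tails about the point of the closed half-line nearest zero. Indeed, $(u,\infty)$ has probability at least $1-\tau$ when $u\le0$. When $u>0$, the hazard rate on $(u,\infty)$ is at least $g(0)/(1-\tau)$, by log-concavity. Left half-lines are handled in the same way. This gives (A.5) for small $|\eta|$.

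*Step 3.* The variable $Q$ is $\mathcal G$-measurable. By conditional independence, (A.5) and (A.4),

$$\mathrm E\,e^{\eta\sum Z_i-2C\eta^2Q}\le\mathrm E\,e^{\eta\sum m_i-C\eta^2Q}\le\mathrm E\prod_i\mathrm E\{\phi_i(\varepsilon_i)\mid\mathcal G\}=\mathrm E\prod_i\phi_i(\varepsilon_i)=1.\qquad\square$$

### A.4 PROOF OF LEMMA 4

Rescale the normal and logistic laws to unit scale. Put $\gamma(t)=g(\min(t,0))$ in the normal case with $I=\mathbb R$, and $\gamma=1$ otherwise. In every case $g+F\le C\gamma$ on $I$. Define

$$G_v(t)=\frac{g(t+v)}{g(t)},\qquad G[k]=\int k(v)G_v\,dv,\qquad\|\psi\|=\sup_I\gamma|\psi|+\sup_{[-1,1]}|\psi''|.$$

*Step 1.* We show that $\|G[k]-w\|$ can be made arbitrarily small with $k\in C_c^\infty(0,\infty)$, where $w=F(1-F)/g$.

For the logistic law, $w=1$ and

$$G_v=e^{-v}\{F+(1-F)e^{-v}\}^{-2}.$$

Thus $\|G_v-1\|\to0$ as $v\downarrow0$. It suffices to let $k$ be a probability density supported near zero.

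For the other two cases, work in the space of smooth functions on $\mathbb R$, requiring $\gamma\psi\to0$ at $\pm\infty$ in the normal case. This space contains $w$ and every $G[k]$, and $C_c^\infty(\mathbb R)$ is dense in it for $\|\cdot\|$. A continuous linear functional on it has the form

$$\langle\mu,\psi\rangle=\int_I\gamma\psi\,d\mu_1+\int_{[-1,1]}\psi''\,d\mu_2,$$

with finite signed measures $\mu_1,\mu_2$. Suppose it annihilates every $G[k]$. Then $\langle\mu,G_v\rangle=0$ for all $v>0$. By the Hahn–Banach theorem, it suffices to show that $\mu=0$ as a distribution.

In the normal case, $G_v(t)=e^{-vz-v^2/2}e^{-vt}$, where $z$ is the standard normal $\tau$-quantile. The function $v\mapsto\langle\mu,e^{-vt}\rangle$ is analytic on $\operatorname{Re}v>0$ and vanishes on the positive axis. It therefore vanishes on the line $\operatorname{Re}v=1$. Hence the tempered distribution $e^{-t}\mu$ has zero Fourier transform, and $\mu=0$.

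In the analytic case, $\mu$ has compact support. The function $v\mapsto\langle\mu/g,\,g(\cdot+v)\rangle$ is real analytic on $\mathbb R$, so it vanishes identically. This function is the convolution of $g$ with the reflection of $\mu/g$. The Fourier transform of $g$ is nonzero near the origin, and that of $\mu/g$ is entire. Hence $\mu=0$.

*Step 2.* The map $k\mapsto(G[k](0),G[k]'(0))$ is onto $\mathbb R^2$. Otherwise

$$G_v'(0)/G_v(0)=(\ln g)'(v)-(\ln g)'(0)$$

would be constant for $v>0$. By analyticity, $\ln g$ would then be affine on $\mathbb R$, which is impossible for a density.

Also, $|\psi(0)|+|\psi'(0)|\le C\|\psi\|$. Adding small multiples of two fixed kernels to the kernel of Step 1, we may therefore make $G[k]-w$ and its derivative vanish at zero, while keeping its norm small. By Taylor's theorem, for any $\alpha>0$ there is $k_+\in C_c^\infty(0,\infty)$ with

$$\gamma(t)\,|G[k_+](t)-w(t)|\le\alpha\min(t^2,1)\qquad(t\in I).$$

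Apply the same construction to $-\varepsilon$ and reflect the kernel, obtaining $k_-\in C_c^\infty(-\infty,0)$. Put

$$e_\pm(t)=\mathrm Ek_\pm(\varepsilon-t)-F(t)\{1-F(t)\}.$$

Then $e_+=g\,(G[k_+]-w)$. The bound $g+F\le C\gamma$ and its reflected version give

$$|e_+|+|e_-|+\frac{F|e_+|+(1-F)|e_-|}g\le C\alpha\min(t^2,1)\quad\text{on }I.\tag{A.6}$$

*Step 3.* Define

$$\ell(r)=\rho_\tau(r)-\int_0^r\{k_+(v)-k_-(v)\}\,dv .$$

Because of their supports, $k_+(\varepsilon-t)$ and $k_-(\varepsilon-t)$ have covariances with $1\{\varepsilon>t\}$ equal to $F(t)\,\mathrm Ek_+(\varepsilon-t)$ and $-\{1-F(t)\}\,\mathrm Ek_-(\varepsilon-t)$, respectively. Hence

$$(\Delta^\ell-\Delta)'=e_+-e_-,\qquad g\,w^\ell=-Fe_+-(1-F)e_- .$$

The lemma follows from (A.6) with $\alpha$ small. □

### A.5 PROOF OF THEOREM 2

Take $\kappa=\infty$ in case (a) and $\kappa=B+1$ in case (b). Take $\ell$ from Lemma 4, with $a'\le1$. Each fit has $\bar u_i=u_i$, so

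$$\sum_i\ell(r_i)-\sum_i\ell(\varepsilon_i)-\mathrm{Risk}=\sum_iZ_i+\sum_i(\Delta^\ell-\Delta)(u_i)-\sum_{i\in\mathcal E}w^\ell(u_i).$$

Since $g$ is continuous and positive at zero, $\Delta(u)\ge c\min(u^2,|u|)$. The last two sums together are at most $2a'\sum_i\min(u_i^2,|u_i|)$ in absolute value. Choose $a'$ so that this is at most $(a/2)\mathrm{Risk}$.

Lemma 4 also gives $Q\le2\sum_i\min(u_i^2,1)\le C\,\mathrm{Risk}$. Apply (2.1) to each fit with $t=\ln(2M/\delta)$, taking a constant $\eta$ small enough that $C\eta Q\le(a/2)\mathrm{Risk}$. A union bound proves (3.1). Comparing the selected fit with the best one gives (3.2). □

### A.6 UNIFORM BOUNDS FOR THEOREM 3

From now on $\ell=\rho_\tau$, and $g_i,F_i,\Delta_i,w_i$ refer to the law of $\varepsilon_i$ given $\boldsymbol x_i$. Constants depend only on $K$ and $\tau$.

A $K$-Lipschitz density is bounded by $\sqrt K$. By (C1), we can therefore fix $\kappa\le1$ so that on $[-\kappa,\kappa]$ each $w_i$ is $C$-Lipschitz and lies in $[c,C]$. Moreover,

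$$w_i(0)=w_0:=\tau(1-\tau)/g_0,\qquad c\min(u^2,|u|)\le\Delta_i(u)\le Cu^2 .$$

Let $\mathcal U_k$ be the union of the spaces spanned by $1$, $q$ and at most $k-1$ predictors. There are at most $(p+1)^k$ such spaces, each of dimension at most $k+1$. For $u\in\mathcal U_k$, write $u_i=u(\boldsymbol x_i)$ and $\nu^2=\mathrm Eu(\boldsymbol x)^2$, and let PE be the excess prediction error of $q+u$. By (C2) and the Paley–Zygmund inequality, $\mathrm P(|u(\boldsymbol x)|\ge\nu/2)\ge c$. Hence

$$\mathrm{PE}\ge c\min(\nu^2,\nu).\tag{A.7}$$

We also have

$$|\mathcal E|\ge1,\qquad\hat f_\lambda-q\in\mathcal U_{|\mathcal E|}.\tag{A.8}$$

To see this, suppose that the intercept column and the active columns, restricted to the rows in $\mathcal E$, were linearly dependent. Along a null direction, the objective would be locally affine, and hence locally constant by optimality. This contradicts lexicographic minimality. So at most $|\mathcal E|-1$ predictors are active.

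**Lemma 5.** *With probability at least $1-1/(2n)$, the following hold for all $1\le k\le n$, all $u\in\mathcal U_k$ and all $A\subset\{1,\dots,n\}$:*

$$\sum_{i\in A}u_i^2\le C\{\min(|A|L,n)+kL\}\nu^2,\tag{A.9}$$

$$\Big|\sum_iD_i(\varepsilon_i,\bar u_i)\Big|\le C\Big(kL\sum_i\bar u_i^2\Big)^{1/2}+1.\tag{A.10}$$

*On the same event, whenever $kL\le n$,*

$$\Big|\sum_i\{\rho_\tau(\varepsilon_i-u_i)-\rho_\tau(\varepsilon_i)\}-n\mathrm{PE}\Big|\le C(nkL)^{1/2}\nu,\tag{A.11}$$

$$\Big|\sum_i\Delta_i(u_i)-n\mathrm{PE}\Big|\le C(nkL)^{1/2}\nu^2+C\qquad\text{if }\nu\le1,\tag{A.12}$$

$$\sup_{b>0}\big|\#\{i:|\varepsilon_i-u_i|\le b\}-n\mathrm P(|\varepsilon-u(\boldsymbol x)|\le b)\big|\le C(nkL)^{1/2}.\tag{A.13}$$

*Proof.* For each $k$ and each space, we obtain failure probability at most $e^{-C'kL}$, with $C'$ as large as we wish. A union bound over the spaces and $k$ then finishes the proof. Nets are taken in the $L_2$ norm. We use the standard covering bounds and the Hoeffding and Bernstein inequalities (Vershynin 2018, chaps. 2 and 4).

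For (A.9), fix $A$ and a unit vector $v$. By (C2) and Markov's inequality,

$$\mathrm P\Big\{\sum_{i\in A}v(\boldsymbol x_i)^2>K^2(|A|+t)\Big\}\le e^{-t}.$$

Take a union bound over a $1/2$-net of the sphere, which has at most $5^{k+1}$ points. Do the same over the sets $A$, of which at most $\exp\{\min(jL,n)\}$ have size $j$.

For (A.10), condition on the design and round each $\bar u_i$ toward zero to a multiple of $\kappa/n$. The sum changes by at most one. The rounded vector is determined by the signs of $n(2n+1)$ affine functions on a space of dimension at most $k+1$. It therefore takes at most $(4n^2+2n+1)^{k+1}$ values. For each value, apply Hoeffding's inequality, using $\mathrm ED_i(\varepsilon_i,t)=0$ and $|D_i(\varepsilon_i,t)|\le|t|$.

For (A.11), consider, for unit $v$,

$$\varphi_{v,t}=\{\rho_\tau(\varepsilon-tv(\boldsymbol x))-\rho_\tau(\varepsilon)\}/t .$$

This is bounded in absolute value by $|v(\boldsymbol x)|$ and is nondecreasing in $t$. It extends continuously to $t\in[0,\infty]$. For each $v$ in a $1/n$-net of the sphere, choose at most $2n+2$ values of $t$, including $0$ and $\infty$, between which its mean increases by at most $1/n$. Apply the sub-Gaussian Hoeffding inequality at these points. Monotonicity extends the bound to all $t$. The inequality $|\varphi_{v,t}-\varphi_{v',t}|\le|v-v'|$ and (A.9) extend it to all $v$.

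For (A.12), apply Bernstein's inequality on an $n^{-2}$-net of the unit ball. The summands are iid and have sub-exponential norm at most $C\nu^2$. Extend the bound from the net using $|\Delta_i'|\le1$ and (A.9).

For (A.13), the events concerned are intersections of two half-spaces in dimension at most $k+2$. They pick out at most $n^{Ck}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation exceeding $nt$ by $8n^{Ck}e^{-nt^2/32}$ (Devroye, Györfi, and Lugosi 1996, Theorem 12.5). □

### A.7 PROOF OF THEOREM 3

For each $\lambda\in\Lambda$, write $k=|\mathcal E|$, $u=\hat f_\lambda-q$ and $U=\sum_i\bar u_i^2$. Then $Q\le C(U+k)$. Apply (2.1) conditionally on the design. With probability at least $1-1/(2n)$, every $\lambda\in\Lambda$ satisfies

$$\Big|\sum_iZ_i\Big|\le C\eta(U+k)+CL/\eta\qquad\text{for }\eta\in\{\eta_0,\ \eta_0a/L\},\tag{A.14}$$

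where $\eta_0$ is a small constant. We work on this event and that of Lemma 5, which applies by (A.8).

*Step 1: The size of the elbow.* At most $U/\kappa^2$ elbow points have $|u_i|\ge\kappa$, and the others have $w_i(u_i)\ge c$. The definition of $Z_i$, together with (A.10) and (A.14), gives

$$ck\le CU+C\eta_0k+CL/\eta_0+C(kLU)^{1/2}+1 .$$

For small $\eta_0$ this implies $k\le CL(U+1)$. By (A.9), $U\le C(n+kL)\nu^2$. Therefore

$$k\le CL(n\nu^2+1)\qquad\text{if }kL\le n\ \text{ or }\ L^2\nu^2\le c.\tag{A.15}$$

Together with (A.7), this proves part (ii).

For the rest of the proof, let $\lambda$ be eligible. Put $\zeta=kL/n$, so that $b=\zeta^{1/4}\le a/L$. Let $c_1\le1$ be a small constant, fixed in Step 3.

*Step 2: The case $\nu^2>c_1/L$.* By (A.7), $\mathrm{PE}\ge c/L$ and $\mathrm{PE}\ge c\nu/\sqrt L$. The right side of (A.11) is thus at most $Ca\,n\mathrm{PE}$. Since $\hat g\ge k/(2nb)$, the penalty in EC is at most $nb/2\le Ca\,n\mathrm{PE}$. This proves (i) in this case.

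*Step 3: The case $\nu^2\le c_1/L$.* Put $N=n\nu^2+1$. Then

$$N\le C\,n\mathrm{PE}+1,\qquad U\le CN,\qquad k\le CLN .$$

We have

$$\mathrm{EC}-\sum_i\rho_\tau(\varepsilon_i)-n\mathrm{PE}=\sum_iZ_i+T_1+T_2+T_3+T_4,$$

where

$$\begin{aligned}
T_1&=\sum_i\Delta_i(u_i)-n\mathrm{PE},&
T_2&=\sum_i\{D_i(\varepsilon_i,u_i)-D_i(\varepsilon_i,\bar u_i)\},\\
T_3&=\sum_{i\in\mathcal E}\big[w_0-w_i(u_i)1\{|u_i|<\kappa\}\big],\quad&
T_4&=k\{\tau(1-\tau)/\hat g-w_0\}.
\end{aligned}$$

Using $\eta=\eta_0a/L$ in (A.14) gives $|\sum_iZ_i|\le C(aN+L^2/a)$. By (A.12), $|T_1|\le C\sqrt\zeta\,N+C$.

For $T_2$, let $A=\{i:|u_i|>\kappa\}$. If $c_1$ is small enough, (A.9) gives

$$\sum_{i\in A}u_i^2\le\tfrac12\kappa^2|A|+CkL\nu^2\le\tfrac12\sum_{i\in A}u_i^2+C\zeta N .$$

Hence $|T_2|\le\sum_{i\in A}|u_i|\le C\zeta N$.

For $T_3$, use the Lipschitz property of $w_i$, the Cauchy–Schwarz inequality, and (A.9) with $A=\mathcal E$:

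$$|T_3|\le C\sum_{i\in\mathcal E}|u_i|\le Ck\nu\sqrt L=C\sqrt k\,\sqrt{\zeta n\nu^2}\le C\sqrt{L\zeta}\,N .$$

For $T_4$, (C1) and (A.13) give

$$|\hat g-g_0|\le C(b+\nu+\sqrt\zeta/b)\le C(b+\nu).$$

This is at most $g_0/2$ for $n\ge n_0$. Therefore

$$|T_4|\le Ck(b+\nu)\le C(Lb+\sqrt{L\zeta})N .$$

Each of $\zeta$, $\sqrt\zeta$, $\sqrt{L\zeta}$ and $Lb$ is at most $a$. Adding the five bounds proves (i). □
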